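# Acceleration You Can Trust: One Scaling per Worker Gives the Optimal Rate, Unless Three Workers Share a Row

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive distributed Newton method of Dünner et al. (2018) multiplies all diagonal blocks of the Hessian by one scalar and keeps a step only if it passes a descent test. We ask what is gained if every worker has its own scalar. We answer this for a quadratic loss with arbitrary convex regularizers and for *safe* scalings, which pass the test whatever the data values are. If no row of the data matrix is shared by more than two workers, an explicit schedule converges at the optimal rate $O(1/T^2)$. This covers all data when there are two workers. The method has no momentum variable and never increases the objective. Under quadratic growth, a constant scaling gives the accelerated linear rate, also with inexact local solvers. If a row may be shared by $\omega\ge3$ workers, the best rate of any safe rule is $\Theta(\omega/T)$, even if the rule knows the data. As a by-product, projected successive over-relaxation is globally accelerated on all diagonally dominant and all consistently ordered positive semidefinite matrices.

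## 1 Introduction

Communication-efficient methods for training linear models let each worker minimize a local model and then add up the updates. The local models ignore how workers interact, so their curvature has to be rescaled. CoCoA (Smith et al., 2018) uses a fixed factor. The adaptive distributed Newton method (ADN) of Dünner et al. (2018) tunes a factor $\sigma$ so that the ratio $\rho$ of actual to predicted decrease stays near one. Both methods have $O(1/T)$ guarantees, and both give the same factor to every worker.

Is anything lost by sharing this factor? One might expect individual factors to improve only the constants. We show that they can change the order of convergence, and we determine how much sharing of data this effect tolerates.

**Problem Setup & Distributed Setting.** We study
$$F(\alpha)=\tfrac12\|A\alpha-b\|^2+\sum_{k=1}^K g_k(\alpha_k).\tag{1}$$
Worker $k$ holds the columns $A_k$ of $A\in\mathbb R^{d\times n}$ and the corresponding parameters $\alpha_k$. Each $g_k$ is closed, proper and convex. We assume that a minimizer $\alpha^\star$ exists and that $F$ is finite at the starting point $\alpha^{(0)}$. Examples are the lasso, the elastic net, and the duals of SVMs and of $L_2$-regularized logistic regression. Dünner et al. use the last of these to isolate the effect of $\sigma$.

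**Shared rows.** Let $\mathcal K_j$ be the set of workers with a nonzero entry in row $j$, and let $\omega=\max_j|\mathcal K_j|$. With two workers, $\omega\le2$ always holds. With many workers it holds, for example, when each row involves only the two endpoints of an edge of a graph.

**Contributions.** We determine the worst-case rate of safe scalings.

- With one shared scaling the rate is $\Theta(1/T)$, already for two workers.
- With one scaling per worker and $\omega=2$, it is $\Theta(1/T^2)$ for any fixed number of workers.
- With one scaling per worker and $\omega\ge3$, it is $\Theta(\omega/T)$.

The best momentum-free guarantee we know for (1) is $O(T^{-1.2715})$ (Bok & Altschuler, 2025). It holds for more general losses, but its steps can increase the objective. For $\omega\le2$ we reach the exponent $2$ with descent steps only.

## 2 Method Description

### 2.1 Block-Separable Model

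Let $\tilde H$ be the block diagonal of $A^\top A$, so that $\|u\|_{\tilde H}^2=\sum_k\|A_ku_k\|^2$. In a *round*, worker $k$ receives a scaling $\sigma_k\in(0,\infty]$ and minimizes
$$\mathcal M^{(k)}_{\sigma_k}(\Delta)=\langle A\alpha-b,A_k\Delta\rangle+\frac{\sigma_k}2\|A_k\Delta\|^2+g_k(\alpha_k+\Delta).\tag{2}$$
All updates are then added to $\alpha$. The value $\sigma_k=\infty$ means that the worker is idle. Equal scalings give the ADN step.

We assume that the minima in (2) are attained and, unless stated otherwise, computed exactly. Following Dünner et al., an update is *$\eta$-approximate* if it achieves at least a fraction $1-\eta$ of the optimal model decrease.

### 2.2 Safe Scalings

ADN accepts a step when $\rho\ge\xi$, and its authors run it with $\xi=0$. The scalings that can never fail this test have a simple description.

**Definition 1 (safe scalings).** The scalings of a round are *safe* if $\sum_{k\in\mathcal K_j}1/\sigma_k\le2$ for every row $j$.

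Appendix A.1 shows that this condition is necessary and sufficient for the round not to increase $F$ on any problem whose rows are shared within the given sets $\mathcal K_j$.

Consider two workers who share a row. A common scaling is safe only if $\sigma\ge1$. If the workers take turns, each can go down to $\sigma=1/2$. At that value an unregularized step makes no progress at all: it reflects the parameters through their local optimum. Our schedules approach this limit, so on unregularized problems they drive $\rho$ to zero.

### 2.3 Algorithm Procedure

> **Algorithm 1 (Sweeps with vanishing margin)**
>
> **Input:** $\alpha^{(0)}$ and a schedule $\sigma_t\in(\frac12,1]$.
>
> For sweep $t=0,1,\dots$ and for $k=1,\dots,K$ in order:
> 1. Worker $k$ minimizes $\mathcal M^{(k)}_{\sigma_t}$ at the current $\alpha$ and obtains $\Delta_k$.
> 2. Set $\alpha_k\leftarrow\alpha_k+\Delta_k$.

This is a proximal block version of successive over-relaxation (SOR), with relaxation factor $1/\sigma_t$.

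**Where the acceleration comes from.** Let $K=2$, and list the successive values of $A_1\alpha_1$ and $b-A_2\alpha_2$ in one alternating sequence $z_t$. A worker at $z_{t-1}$ solves (2) by a proximal step centred at
$$z_t+(1/\sigma-1)(z_t-z_{t-1}).$$
The disagreement between the two workers therefore acts as a velocity, and nobody has to store one.

## 3 Implementation

**Shared information.** As in ADN, only the changes $A_k\Delta_k$ are communicated. No function values are needed. A sweep uses one local solve per worker, like one ADN round.

**Parallel rounds.** Colour the workers so that workers of one colour share no row, and number them colour by colour. Each colour can then act simultaneously without changing the iterates. With $\chi\le K$ colours, a sweep consists of $\chi$ safe rounds. If $\chi=2$, each colour behaves as a single worker and Theorem 1 applies.

## 4 Convergence Analysis

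Write $\varepsilon(\alpha)=F(\alpha)-F(\alpha^\star)$ and
$$R=\sup\{\|\alpha-\alpha^\star\|_{\tilde H}:F(\alpha)\le F(\alpha^{(0)})\}.$$
For two workers we change the scaling after every round, and the bound involves only the initial distance.

**Theorem 1 (two workers).** *Let $K=2$ and let $A$ be arbitrary. Activate worker 1 in rounds $t=0,2,\dots$ and worker 2 in the other rounds, with scaling $\min\{1,\frac12+\frac1{t+1}\}$. Then $F$ never increases, and after $T\ge2$ rounds*
$$\varepsilon(\alpha^{(T)})\le\frac{9\,\|A_2(\alpha_2^{(0)}-\alpha_2^\star)\|^2}{(T+1)^2}.$$

**Theorem 2 (two workers per row).** *Let $\omega\le2$ and $R<\infty$. Run Algorithm 1 with $\sigma_t=\frac12+\frac1{t+2}$. For every $K$ and every fixed order of the workers, $F$ never increases, and after $T\ge1$ sweeps*
$$\varepsilon(\alpha^{(T)})\le\frac{12R^2}{(T+3)^2}.$$

We say that $F$ has *quadratic growth* $\mu\in(0,1]$ if every $\alpha$ with $F(\alpha)\le F(\alpha^{(0)})$ satisfies $\varepsilon(\alpha)\ge\frac\mu2\|\alpha-\alpha^\star\|^2_{\tilde H}$ for some minimizer $\alpha^\star$. For $\lambda$-strongly convex $g_k$ one can take $\mu=\min\{1,\lambda/\max_k\|A_k\|^2\}$. In that case the guarantee of Dünner et al. needs order $1/\mu$ rounds to halve the suboptimality.

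**Theorem 3 (quadratic growth).** *Let $\omega\le2$ and let $F$ have quadratic growth $\mu$. Run Algorithm 1 with the constant scaling $\sigma=(1+\sqrt\mu)/2$. Then $F$ never increases, and every $\lceil4/\sqrt\mu\rceil$ sweeps at least halve the suboptimality. With $\eta$-approximate updates and $\eta\le\mu/3600$, the same holds with $\lceil19/\sqrt\mu\rceil$ sweeps.*

Both accelerated rates are lost once three workers can share a row.

**Theorem 4 (three or more workers per row).** *Let $T\ge\omega\ge3$. There is a problem (1) with $K=\omega$, $g_k=0$, data in $\{0,\pm1\}$ and quadratic growth $\mu\ge\omega/(180T)$, on which any $T$ safe rounds from $\alpha^{(0)}=0$ leave*
$$\varepsilon(\alpha^{(T)})\ge\frac14\varepsilon(\alpha^{(0)})\ge\frac{\omega R^2}{1440\,T}.$$
*The scalings may depend on the data in any way.*

This bound is tight. Since $A^\top A\preceq\omega\tilde H$, the safe choice $\sigma_k=\omega$ gives the usual proximal gradient bound $\omega R^2/(2T)$ (Beck & Teboulle, 2009). Theorem 4 also covers every descent rule that activates one worker at a time, because for $g_k=0$ a nonzero step of that kind needs $\sigma_k\ge\frac12$.

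Appendix A.6 adds two standard examples. A shared safe scaling cannot beat $1/T$, and no scalings of any kind can beat $1/T^2$.

**Proof Sketch**

We outline Theorems 2–4. Complete proofs of all results are in the Appendix.

**Step 1.** We convert the assumption $\omega\le2$ into algebra. In each row of $A$, put the entries of the earlier (or only) worker into a matrix $P$, and let $Q=A-P$. Checking row by row gives
$$\|u\|_{\tilde H}^2=\|Pu\|^2+\|Qu\|^2,\qquad \sum_{l<k}\langle A_lu_l,A_kw_k\rangle=\langle Pu,Qw\rangle.\tag{3}$$

**Step 2.** The second expression in (3) is the cross term caused by updating in sequence. With the right indefinite correction to the distance, it telescopes. For $e=\alpha-\alpha^\star$ and $\tau\ge1$, define
$$\Psi(e)=\|Pe\|^2-\|Qe\|^2,\qquad V_\tau(\alpha)=\|e\|^2_{\tilde H}-\tau\Psi(e)+2\tau(\tau-1)\varepsilon(\alpha).$$

**Lemma 5 (decrease per sweep).** *Assume (3). If a sweep with $\sigma=\frac12+\frac1{2\tau}$ takes $\alpha$ to $\alpha'$, then*
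$$V_\tau(\alpha')+4\tau\,\varepsilon(\alpha')\le V_\tau(\alpha).$$
*Moreover, $V_\tau(\alpha)\ge(\tau-1)^2\varepsilon(\alpha)$ and $|\Psi(e)|\le2\|e\|_{\tilde H}\sqrt{\varepsilon(\alpha)}$.*

Letting $\tau$ grow linearly gives Theorem 2. Keeping it constant gives Theorem 3.

**Step 3.** For the lower bound, $A$ is the incidence matrix of two binary trees joined by one edge. Safe rounds average the residuals of neighbouring vertices, so little residual can cross the joining edge in a round. Three workers suffice to split the edges of this graph into matchings, whereas two could only handle paths and cycles.

Since the upper bounds use only (3), they extend beyond sparse rows.

**Corollary 6 (projected and proximal SOR).** *Write $H=A^\top A=\tilde H+L+L^\top$ with $L$ strictly block lower triangular. Theorems 2 and 3 remain valid if the assumption $\omega\le2$ is replaced by*
$$\tilde H+zL+\bar zL^\top\succeq0\quad\text{for all complex }z\text{ with }|z|=1.\tag{4}$$
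*Condition (4) holds if $H$ is consistently ordered. With scalar blocks, it holds in every order if $H$ is diagonally dominant after a positive diagonal rescaling.*

## 5 Related Work

**Over-relaxation.** For linear systems, the square-root speed-up of SOR is classical. Young (1954) proved it for consistently ordered matrices, and Kahan (1958) treated Stieltjes matrices. The closest ancestor of Theorem 1 is the cyclic Chebyshev method of Golub & Varga (1961), which varies the relaxation factor while alternating between two blocks. That over-relaxation can replace extrapolation in linear problems is their insight. These arguments are spectral and do not cover changing active sets.

Projected SOR was analysed by Cryer (1971), and Luo & Tseng (1992) proved eventual linear convergence for such splitting methods. Global bounds for cyclic block methods without momentum are of order $1/T$ (Beck & Tetruashvili, 2013). We know of no earlier global accelerated rate for projected or proximal SOR.

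**Acceleration by step sizes.** The silver schedule (Altschuler & Parrilo, 2025) achieves the exponent $\log_2(1+\sqrt2)$, also for proximal steps (Bok & Altschuler, 2025). This exponent is optimal for predetermined gradient steps on general smooth convex functions (Ye & Liu, 2026; Jeong & Hong, 2026). Adaptive steps can raise it to $1.275$ (Divilkovskiy, 2026), and randomized schedules also exceed it (arXiv:2612.42935). Those works use one step size per iteration and allow any smooth loss. Our loss is quadratic and our step sizes differ between blocks, so their lower bounds do not apply.

**Acceleration by momentum.** Extrapolation gives $O(1/T^2)$ for all $\omega$ (Beck & Teboulle, 2009; Ma et al., 2021). Chambolle & Pock (2015) combine it with two-block alternating minimization. These methods maintain an additional sequence. Our potentials adapt the weighted energy arguments used for such methods (e.g., Su et al., 2016).

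**Lower bounds.** Oswald (1994) and Sun & Ye (2021) give slow examples for SOR and cyclic coordinate descent in a prescribed order. Theorem 4 allows every order and all safe relaxation factors. Its bottleneck argument is borrowed from the conductance bound for lifted Markov chains (Chen et al., 1999). The speed-up of such chains on a path (Diaconis et al., 2000) parallels our positive result. The parameter $\omega$ is the degree of partial separability of Richtárik & Takáč (2016).

## 6 Conclusion

Giving each worker its own scaling turns the ADN step into an accelerated descent method, provided that no row is shared by three workers. Beyond that threshold, a constant shared scaling is already optimal among safe rules in the worst case. Our results concern quadratic losses, and the lower bound does not cover rules that use unsafe scalings. We leave both extensions open.

# Appendix

## A Analysis

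### A.1 Function Decrease

Fix a minimizer $\alpha^\star$, let $e=\alpha-\alpha^\star$, and define
$$G_k(e_k)=g_k(\alpha_k^\star+e_k)-g_k(\alpha_k^\star)+\langle A\alpha^\star-b,A_ke_k\rangle.$$
Each $G_k$ is convex with $G_k(0)=0$. It is nonnegative by the optimality of $\alpha^\star$. Expanding the square in (1) gives
$$\varepsilon(\alpha)=\tfrac12\|Ae\|^2+\sum_kG_k(e_k).\tag{5}$$

Suppose worker $k$ acts when the current error is $\hat e$, and let $e_k'=\hat e_k+\Delta_k$. The optimality condition for (2) is
$$-A_k^\top(A\hat e+\sigma_kA_k\Delta_k)\in\partial G_k(e_k').$$
Applying the subgradient inequality at $\hat e_k$ and at $0$ gives
$$G_k(e_k')-G_k(\hat e_k)\le-\langle A\hat e+\sigma_kA_k\Delta_k,\,A_k\Delta_k\rangle,\tag{6}$$
$$G_k(e_k')\le-\langle A\hat e+\sigma_kA_k\Delta_k,\,A_ke_k'\rangle.\tag{7}$$

By (5) and (6), a round changes $F$ by at most
$$\tfrac12\Big\|\sum_kA_k\Delta_k\Big\|^2-\sum_k\sigma_k\|A_k\Delta_k\|^2,$$
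where the sums run over active workers. In row $j$, Cauchy–Schwarz gives
$$\Big(\sum_k(A_k\Delta_k)_j\Big)^2\le\Big(\sum_{k\in\mathcal K_j}\frac1{\sigma_k}\Big)\sum_k\sigma_k(A_k\Delta_k)_j^2 .$$
Hence safe rounds do not increase $F$.

Conversely, suppose the condition fails in row $j$. Take $g_k=0$ and data supported on that row, with a nonzero entry for each worker in $\mathcal K_j$. The round multiplies the residual by $1-\sum_{k\in\mathcal K_j}1/\sigma_k<-1$, so $F$ increases from any non-optimal point.

When a single worker is active, the bound above becomes
$$F(\text{before})-F(\text{after})\ge(\sigma_k-\tfrac12)\|A_k\Delta_k\|^2,\tag{8}$$
with equality if $g_k=0$.

### A.2 Two Workers: Proof of Theorem 1

Let $z_{t+1}$ be the value after round $t$ of $A_1e_1$ if $t$ is even, and of $-A_2e_2$ if $t$ is odd. Let $z_{-1}=A_1e_1^{(0)}$ and $z_0=-A_2e_2^{(0)}$. Let $\Gamma_t\ge0$ be the value of $G_1$ or $G_2$ that goes with $z_t$. Put
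$$y_t=\|z_t\|^2,\qquad D_t=\tfrac12\|z_t-z_{t-1}\|^2,\qquad w_t=\|z_{t+1}-z_{t-1}\|^2.$$
By (5), the suboptimality after $t$ rounds is $D_t+\Gamma_t+\Gamma_{t-1}$.

If round $t$ uses the scaling $\sigma$, then (7) reads
$$\Gamma_{t+1}\le\langle z_t-z_{t+1},z_{t+1}\rangle-(1-\sigma)\langle z_{t-1}-z_{t+1},z_{t+1}\rangle.$$
Expanding the inner products,
$$\Gamma_{t+1}+D_{t+1}\le\tfrac12(y_t-y_{t+1})-\tfrac{1-\sigma}2(y_{t-1}-y_{t+1}-w_t).\tag{9}$$

Let $t\ge1$, so that $1-\sigma=\frac{t-1}{2(t+1)}$. Define $U_t=(t+2)y_t-(t-1)y_{t-1}$. Multiplying (9) by $4(t+1)$ gives
$$4(t+1)(\Gamma_{t+1}+D_{t+1})\le U_t-U_{t+1}+(t-1)w_t.$$
By (8),
$$w_t\le(t+1)(D_t+\Gamma_{t-1}-D_{t+1}-\Gamma_{t+1}).$$
Set $c_t=t(t+2)$, so that $c_{t-1}=(t-1)(t+1)$ and $c_{t+1}=c_{t-1}+4(t+1)$. The last two inequalities combine to
$$c_{t+1}(\Gamma_{t+1}+D_{t+1})+U_{t+1}\le c_{t-1}(\Gamma_{t-1}+D_t)+U_t.$$
Add $c_t\Gamma_t$ to both sides and use $c_{t-1}\le c_t$. This shows that
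$$E_t=c_t(\Gamma_t+D_t)+c_{t-1}\Gamma_{t-1}+U_t$$
is nonincreasing for $t\ge1$.

Round $0$ has $\sigma=1$, so (9) gives $0\le\Gamma_1+D_1\le\frac12(y_0-y_1)$. Therefore $E_1=3(\Gamma_1+D_1+y_1)\le3y_0$.

It remains to bound $E_T$ from below. With $v=z_T-z_{T-1}$, completing the square in $z_T$ gives
$$U_T=3\|z_T\|^2+2(T-1)\langle z_T,v\rangle-(T-1)\|v\|^2\ge-\tfrac23(T-1)(T+2)D_T.$$
For $T\ge2$ it follows that
$$E_T\ge\tfrac13(T+2)^2D_T+(T^2-1)(\Gamma_T+\Gamma_{T-1})\ge\tfrac13(T+1)^2\varepsilon(\alpha^{(T)}).$$
Together with $E_T\le3y_0$, this proves the theorem. ∎

### A.3 Decrease per Sweep: Proof of Lemma 5

Let $e,e'$ be the errors before and after the sweep, let $\varepsilon,\varepsilon'$ be the suboptimalities, and let $\Delta=e'-e$. Write $p=Pe$, $q=Qe$, $p'=Pe'$ and $q'=Qe'$. The identities (3) imply $A^\top A=(P+Q)^\top(P+Q)$.

Worker $k$ sees $A\hat e=Ae+\sum_{l<k}A_l\Delta_l$. Summing (7) over $k$ and using (3) and (5),
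$$\varepsilon'\le\tfrac12\|p'+q'\|^2-\langle p+q,p'+q'\rangle-\langle p'-p,q'\rangle-\big(\tfrac12+\tfrac1{2\tau}\big)\langle\Delta,e'\rangle_{\tilde H}.$$
Here $\langle\Delta,e'\rangle_{\tilde H}=\langle p'-p,p'\rangle+\langle q'-q,q'\rangle$. The terms that do not involve $\tau$ add up to
$$-\tfrac12\langle p,p'\rangle-\tfrac12\langle q,q'\rangle-\langle p',q\rangle
=\tfrac14\big(\Psi(e')-\Psi(e)\big)+\tfrac14\|\Delta\|^2_{\tilde H}-\tfrac12\|p'+q\|^2.$$
Drop the last square and multiply by $4\tau$. Since $2\langle\Delta,e'\rangle_{\tilde H}=\|e'\|_{\tilde H}^2-\|e\|_{\tilde H}^2+\|\Delta\|_{\tilde H}^2$, we obtain
$$4\tau\varepsilon'\le\|e\|_{\tilde H}^2-\|e'\|_{\tilde H}^2+\tau\big(\Psi(e')-\Psi(e)\big)+(\tau-1)\|\Delta\|^2_{\tilde H}.\tag{10}$$
Summing (8) over the sweep gives $\|\Delta\|^2_{\tilde H}\le2\tau(\varepsilon-\varepsilon')$. Substituting this into (10) proves the first claim.

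For the other claims, let $a=p+q$ and $c=p-q$. Then
$$\Psi(e)=\langle a,c\rangle,\qquad \|e\|^2_{\tilde H}=\tfrac12(\|a\|^2+\|c\|^2),\qquad \|a\|^2\le2\varepsilon.$$
The bound on $|\Psi|$ follows from Cauchy–Schwarz. Finally,
$$\|e\|^2_{\tilde H}-\tau\Psi(e)=\tfrac12\|c-\tau a\|^2-\tfrac12(\tau^2-1)\|a\|^2\ge-(\tau^2-1)\varepsilon.\tag{11}$$
Adding $2\tau(\tau-1)\varepsilon$ gives $V_\tau\ge(\tau-1)^2\varepsilon$. ∎

### A.4 Rates of Convergence

Write $\varepsilon_t$ for the suboptimality after $t$ sweeps. With exact updates, monotonicity follows from (8).

**Proof of Theorem 2.** The schedule corresponds to $\tau_t=1+t/2$. Let $W_t=V_{\tau_t}(\alpha^{(t)})$. We show by induction that $W_t\le3R^2$. Initially, $W_0=2\|Qe^{(0)}\|^2\le2R^2$.

Fix $t$ and write $\tau=\tau_t$. At every iterate,
$$V_{\tau+1/2}-V_\tau=-\tfrac12\Psi+(2\tau-\tfrac12)\varepsilon\le R\sqrt\varepsilon+2\tau\varepsilon.$$
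With Lemma 5 this gives
$$W_{t+1}\le W_t-2\tau\varepsilon_{t+1}+R\sqrt{\varepsilon_{t+1}}.$$
There are two cases.

1. If $\sqrt{\varepsilon_{t+1}}\ge R/(2\tau)$, then $W_{t+1}\le W_t$.
2. Otherwise, the definition of $V$ and the bound on $|\Psi|$ give
$$W_{t+1}\le R^2+(2\tau+1)R\sqrt{\varepsilon_{t+1}}+2\tau^2\varepsilon_{t+1}\le\big(1+\tfrac32+\tfrac12\big)R^2.$$

This completes the induction. By Lemma 5,
$$\big((\tau_t-1)^2+4\tau_t\big)\varepsilon_{t+1}\le W_t\le3R^2.$$
The coefficient on the left is $(\tau_t+1)^2=(t+4)^2/4$. Taking $t=T-1$ finishes the proof. ∎

**Proof of Theorem 3, exact updates.** Here $\tau=\mu^{-1/2}$. Consider any $N$ consecutive sweeps and index their starting point by $0$. By quadratic growth we can choose $\alpha^\star$ with $\|e^{(0)}\|^2_{\tilde H}\le2\tau^2\varepsilon_0$. Then
$$\|e^{(0)}\|^2_{\tilde H}+\tau|\Psi(e^{(0)})|\le(2+2\sqrt2)\tau^2\varepsilon_0\le5\tau^2\varepsilon_0,\tag{12}$$
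so $V_\tau(\alpha^{(0)})\le7\tau^2\varepsilon_0$. Sum Lemma 5 over the sweeps, using monotonicity and $V_\tau\ge0$. This gives $4\tau N\varepsilon_N\le7\tau^2\varepsilon_0$. For $N\ge4\tau$ we get $\varepsilon_N\le\varepsilon_0/2$. ∎

### A.5 Approximate Local Solvers

We now prove the second part of Theorem 3, in the notation just used. The assumption on $\eta$ says that $\sqrt\eta\le1/(60\tau)$.

Consider one update $\Delta_k$. Let $\Delta_k^\star$ be an exact minimizer of the local model, and let $m$ be the optimal model decrease. The model exceeds its minimum at any $\Delta$ by at least $\frac\sigma2\|A_k(\Delta-\Delta_k^\star)\|^2$. Therefore
$$\|A_k\Delta_k^\star\|^2\le\frac{2m}\sigma,\qquad\|A_k(\Delta_k-\Delta_k^\star)\|^2\le\frac{2\eta m}\sigma,\qquad\|A_k\Delta_k\|^2\le\frac{2m}\sigma(1+\sqrt\eta)^2\le6m.$$
The decrease of $F$ equals the achieved model decrease minus $\frac{1-\sigma}2\|A_k\Delta_k\|^2$. It is thus at least
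$$m\Big(1-\eta-\frac{\tau-1}{\tau+1}(1+\sqrt\eta)^2\Big)\ge m\Big(\frac2{\tau+1}-4\sqrt\eta\Big)\ge\frac m{2\tau}.\tag{13}$$
In particular, $F$ does not increase.

Next, compare the model values at $-\hat e_k$ and at $\Delta_k$:
$$\mathcal M^{(k)}_\sigma(-\hat e_k)\ge\mathcal M^{(k)}_\sigma(\Delta_k)-\eta m+\tfrac\sigma2\|A_k(\hat e_k+\Delta_k^\star)\|^2.$$
The last squared norm is at least $\|A_ke_k'\|^2-2\|A_ke_k'\|\,\|A_k(\Delta_k-\Delta_k^\star)\|$. After rearranging, (7) holds with the additive error $\eta m+2\|A_ke_k'\|\sqrt{\eta m}$.

Let $m_t$ be the sum of the optimal model decreases in sweep $t$. By Cauchy–Schwarz, (10) holds with the additional term
$$4\tau\big(\eta m_t+2\|e^{(t+1)}\|_{\tilde H}\sqrt{\eta m_t}\big).$$

Take $N\ge19\tau$ sweeps. By (13), $\sum_tm_t\le2\tau\varepsilon_0$, and hence $\sum_t\|\Delta^{(t)}\|^2_{\tilde H}\le12\tau\varepsilon_0$. Throughout these sweeps,
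$$\|e^{(t)}\|_{\tilde H}\le\tau\sqrt{2\varepsilon_0}+\sqrt{12N\tau\varepsilon_0}\le5\sqrt{N\tau\varepsilon_0}.$$
Since $\sum_t\sqrt{m_t}\le\sqrt{2N\tau\varepsilon_0}$, the additional terms sum to at most $\tau^2\varepsilon_0+60\sqrt\eta\,N\tau^2\varepsilon_0$.

Now sum (10), bounding the endpoint terms by (11) and (12):
$$4\tau N\varepsilon_N\le(5+1+12+1)\tau^2\varepsilon_0+60\sqrt\eta\,N\tau^2\varepsilon_0.$$
It follows that $\varepsilon_N\le\big(\frac{19\tau}{4N}+15\tau\sqrt\eta\big)\varepsilon_0\le\varepsilon_0/2$. ∎

### A.6 Lower Bounds

**Proof of Theorem 4.** Let $s=\lfloor\omega/3\rfloor\ge\omega/5$. Let $N$ be the smallest number of the form $2^h-1$ with $N\ge4T/s$. Then $N\le9T/s$.

*The instance.* Join the roots of two complete binary trees, each with $N$ vertices, by an edge that we call the bridge. The result is a tree of maximum degree three, so its edges split into three matchings. Take $s$ disjoint copies and give the $3s$ matchings to different workers.

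The rows of $A$ are the vertices, and the column of an edge $uv$ is $\mathbf 1_u-\mathbf 1_v$. Set $b=1$ on the left trees and $b=-1$ on the right trees. Finally, give each of the $\omega$ workers one extra column, with a $1$ in a new private row and a $1$ in one new row common to all workers. Set $b=0$ in these new rows.

The matrix $A$ has full column rank. Its range contains $b$, because $b$ sums to zero on each copy. Hence $F(\alpha^\star)=0$ and $\varepsilon(\alpha^{(0)})=sN$. Each worker's columns are orthogonal with squared norm two, so $\tilde H=2I$.

*Quadratic growth.* For a non-bridge edge $f$, let $S_f$ be the subtree below it. For a bridge, let $S_f$ be its left tree. For any vector $u$ we have $u_f=\pm\sum_{v\in S_f}(Au)_v$, and so
$$u_f^2\le|S_f|\sum_{v\in S_f}(Au)_v^2.$$
The sets $S_f$ that contain a given vertex have sizes at most $N,N/2,N/4,\dots$, which sum to at most $2N$. Each extra coordinate of $u$ equals the entry of $Au$ in its private row. Consequently $\|u\|^2_{\tilde H}\le4N\|Au\|^2$. So $F$ has quadratic growth $\mu=1/(4N)\ge\omega/(180T)$, and $R^2\le2\varepsilon(\alpha^{(0)})/\mu$.

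*The bottleneck.* Let $r=b-A\alpha$, and let $k(uv)$ be the owner of edge $uv$. A round updates the residual at a vertex $u$ by
$$r_u\leftarrow r_u+\sum_{v\sim u}\frac{r_v-r_u}{2\sigma_{k(uv)}}.$$
Safety in row $u$ makes this a convex combination. Hence $|r_u|\le1$ at all times.

The sum of $r$ over a left tree changes only through its bridge. If worker $k$ owns that bridge, the change in a round is at most $1/\sigma_k$. Safety in the common row gives $\sum_k1/\sigma_k\le2$. After $T$ rounds, the sum of $r$ over all $sN$ left vertices is therefore at least $sN-2T\ge sN/2$. The sum over the right vertices is its negative. By Cauchy–Schwarz,
$$\varepsilon(\alpha^{(T)})=\tfrac12\|r\|^2\ge\frac{(sN/2)^2}{sN}=\frac{\varepsilon(\alpha^{(0)})}4\ge\frac{\mu R^2}8\ge\frac{\omega R^2}{1440\,T}.\qquad∎$$

**A shared scaling cannot beat $1/T$.** Let $g_k=0$ and $\mu=1/(4T)$. Give two workers one unit column each, with inner product $1-\mu$. Start with an error of norm $R$ along the eigenvector of $A^\top A$ with eigenvalue $\mu$. A safe shared scaling has $\sigma\ge1$, so each round multiplies the error by a factor of at least $1-\mu$. Hence
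$$\varepsilon(\alpha^{(T)})\ge\tfrac\mu2(1-\mu)^{2T}R^2\ge\frac{R^2}{16T}.$$

**No scalings can beat $1/T^2$.** This is the usual chain argument (Nesterov, 2004). Take the incidence matrix of a path with $N=2T+2$ vertices, and assign its edges alternately to two workers. Let $g_k=0$, $b=\mathbf 1_1-\frac1N\mathbf 1$ and $\alpha^{(0)}=0$. All coordinates of $\alpha^\star$ have magnitude at most one, so $\|\alpha^\star\|^2_{\tilde H}\le2N$.

An edge is updated only if its endpoints have different residuals. After $T$ rounds, the last $T+1$ vertices therefore still have residual $-1/N$. Thus
$$\varepsilon(\alpha^{(T)})\ge\frac1{4N}\ge\frac{\|\alpha^{(0)}-\alpha^\star\|^2_{\tilde H}}{32(T+1)^2},$$
which matches Theorem 1 up to a constant.

### A.7 Proof of Corollary 6

We use the matrix Fejér–Riesz theorem (Rosenblum, 1968). It states that a matrix trigonometric polynomial of degree at most one that is positive semidefinite on the unit circle equals $(zP+Q)^*(zP+Q)$ there, for some complex matrices $P$ and $Q$.

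Under (4), comparing coefficients gives $P^*P+Q^*Q=\tilde H$ and $Q^*P=L$. Replace each of $P$ and $Q$ by the real matrix obtained by stacking its real and imaginary parts. These real matrices satisfy (3), which is the only consequence of $\omega\le2$ used in A.3–A.5.

Consistent ordering means that there are integers $\pi_k$ with $\pi_k=\pi_l+1$ whenever $l<k$ and $H_{kl}\ne0$. In that case the matrix in (4) is $UHU^*$ with $U=\operatorname{diag}(z^{\pi_k}I)$, so it is positive semidefinite.

With scalar blocks, the matrix in (4) has the same diagonal as $H$ and off-diagonal entries of the same magnitudes. It therefore inherits diagonal dominance after the same rescaling, and it is positive semidefinite by Gershgorin's theorem. ∎
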